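\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem*{thmI}{Theorem I}
\newtheorem*{thmII}{Theorem II}
\newtheorem*{thmIII}{Theorem III}
\newcommand{\BF}{\mathrm{BF}^n_{21}}
\newcommand{\e}{\epsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\Q}{\mathbb Q}
\newcommand{\head}[1]{\vskip 12pt\noindent{\bf #1}\par\noindent}

\begin{document}

\begin{center}
{\Large\bf Bayes factor consistency for semiparametric $g$-priors\\ under arbitrary residual distributions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Kundu and Dunson combined a Dirichlet process mixture for the residuals of a linear model with a semiparametric $g$-prior. They studied consistency under the fitted hierarchical model, subject to conditions on limiting cluster allocations. We study the same procedure under a fixed true residual distribution, with no condition on the allocations. For Gaussian random designs of fixed dimension, we determine exactly which residual distributions give Bayes factor consistency. The answer is a tail condition that depends on the prior for $g$. Symmetry, smoothness and the existence of a density play no role. Any residual distribution with finite variance also gives consistency for increasing model dimensions, and variable selection consistency with nearly exponentially many candidate predictors. For centered fixed designs, we prove Bayes factor consistency at every normal location mixture having all moments.

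\head{1.\quad INTRODUCTION}
Mixtures of $g$-priors (Zellner and Siow, 1980; Liang et al., 2008) are a standard tool for variable selection in normal linear models. Their Bayes factors are consistent for fixed and for increasing model dimensions (Guo and Speckman, 2009; Wang and Maruyama, 2016). Some of these conclusions survive when a normal likelihood is applied to non-normal residuals (Mukhopadhyay, 2015). Much less is known when the residual density itself receives a nonparametric prior.

Kundu and Dunson (2011, 2014) modeled the residual density as a Dirichlet process (DP) location mixture of Gaussians, and adapted the $g$-prior to the induced clustering. To fix ideas, let $\mathcal M_1$ be the true model and $\mathcal M_2$ a competitor, with dimensions $p_1$ and $p_2$. Their Theorem I (we follow the 2011 preprint) states that the Bayes factor $\BF$ tends to zero, both for fixed dimensions and for dimensions of order $n^{a_1}$ and $n^{a_2}$ with $a_1<a_2<1$. Its probability statements refer to the fitted hierarchical model. The argument treats one allocation of subjects to clusters at a time and then takes a maximum, assuming that a signal of order $n$ survives under each limiting allocation. As Section 2.2 shows, a bounded signal cannot survive under all sequences of allocations. Consistency at a given residual distribution therefore requires control of the posterior weights of the allocations.

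The closest later results concern symmetrized DP mixtures, spike and slab priors and fixed designs. Chae, Lin and Dunson (2019) proved selection consistency for symmetric normal mixtures with compactly supported mixing distribution. They required $(p_1\log p)^6=O(n^{1-\xi})$ for some $\xi>0$, where $p$ is the number of candidate predictors. Lee, Chae and Lin (2021) allowed sufficiently smooth symmetric densities with exponentially decreasing tails, under a stronger growth condition. Both articles rely on posterior contraction of the residual density. For density estimation alone, Bariletto and Walker (2026) recently proved consistency under a conjugate base measure of the type used here, assuming Kullback--Leibler support and a logarithmic moment.

Our main results do not require the residual distribution to be learned. For Gaussian designs, Theorem I gives a necessary and sufficient condition for Bayes factor consistency among all residual distributions, together with rates. Theorem II gives selection consistency under finite variance, allowing $p_1=o(\sqrt n/\log n)$ and $p_1\log p=o(n)$. Theorem III returns to fixed designs and proves consistency in both regimes of Kundu and Dunson, at each member of a class of densities having prior probability one. The procedure is unchanged throughout.

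Section 2 recalls the framework. Section 3 states the asymptotic results, and Section 4 discusses them. Proofs are in the Appendix.

\head{2.\quad MIXTURES OF SEMIPARAMETRIC $g$-PRIORS}
{\bf 2.1\quad Model Formulation}\\
Identify a model with a possibly empty set $\gamma\subseteq\{1,\ldots,p\}$ of size $p_\gamma$, with design matrix $X_\gamma$. The residual density is modeled as $\int N(\cdot\,;z,\sigma^2)\,dP(z)$, where $P\sim DP(mP_0)$, $P_0=N(0,\sigma^2)$ and $m>0$ is fixed. The DP partitions the subjects into $k$ clusters of sizes $n_1,\ldots,n_k$. We encode each partition by one $n\times k$ allocation matrix $A$, which has prior probability
\[
w_A=\frac{m^k\prod_j(n_j-1)!}{m(m+1)\cdots(m+n-1)} .
\]
Put $\Sigma_A=I+AA'$. Using the representation of Kyung, Gill and Casella (2009), the model of Kundu and Dunson is
\[
Y\mid A,\beta_\gamma,\sigma\sim N(X_\gamma\beta_\gamma,\sigma^2\Sigma_A),\qquad
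\beta_\gamma\mid A,g,\sigma\sim N\{0,g\sigma^2(X_\gamma'\Sigma_A^{-1}X_\gamma)^{-1}\},
\]
with prior $d\sigma/\sigma$ on $\sigma$ and a proper prior density $\pi_n$ on $g$.

\vskip 8pt\noindent{\bf 2.2\quad Marginal Likelihoods and Bayes Factors}\\
Write $\|u\|_A^2=u'\Sigma_A^{-1}u=\min_\eta\{\|u-A\eta\|^2+\|\eta\|^2\}$. The block structure of $\Sigma_A$ gives
\begin{equation}\label{basic}
I\preceq\Sigma_A\preceq(n+1)I,\qquad |\Sigma_A|=\prod_j(1+n_j)\le2^n,\qquad a'\Sigma_Aa\le2\|a\|_1^2 .
\end{equation}
In particular $\|u\|_\infty^2/2\le\|u\|_A^2\le\|u\|^2$. Let $R_{A,\gamma}=\min_b\|Y-X_\gamma b\|_A^2$, $S_{A,\gamma}=\|Y\|_A^2-R_{A,\gamma}$ and
\[
Q_{A,\gamma}(g)=R_{A,\gamma}+\frac{S_{A,\gamma}}{1+g}=\min_b\big\{\|Y-X_\gamma b\|_A^2+g^{-1}\|X_\gamma b\|_A^2\big\}.
\]
The marginal likelihood of $\gamma$ is
\[
L_\gamma=\sum_Av_A\int_0^\infty(1+g)^{-p_\gamma/2}Q_{A,\gamma}(g)^{-n/2}\pi_n(g)\,dg,\qquad
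v_A=\frac{\Gamma(n/2)}{2\pi^{n/2}}\,w_A|\Sigma_A|^{-1/2}.
\]
We abbreviate a subscript $\gamma_j$ to $j$, so that $\BF=L_2/L_1$.

The data are generated as $Y=\mu+\e$, where $\mu=X\beta$ and $\gamma_1=\{j:\beta_j\ne0\}$ is nonempty. The residuals $\e_1,\e_2,\ldots$ are i.i.d.\ from $F_0$, which may be any distribution other than the point mass at zero.

Suppose $\mu$ has bounded entries, and let $A$ group these entries into bins of width $n^{-1/3}$. Then $\|\mu\|_A^2=O(n^{1/3})$. Thus assumption (A1) of Kundu and Dunson, that $\|\mu\|_A^2/n$ has a positive limit, fails along this sequence of allocations.

\head{3.\quad ASYMPTOTIC PROPERTIES}
Throughout, $c$ and $C$ are positive constants that may change between occurrences and do not depend on $n$. Our condition on the prior for $g$ is:

\smallskip\noindent\emph{(C1)} There is $c_0>0$ with $\pi_n(2g+1)\ge c_0\pi_n(g)$ for all $g>0$ and all $n$. For some $\kappa\in\{0,1\}$,
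\[
\lambda_n:=1-\log\int_0^\infty(1+g)^{-1/2}\pi_n(g)\,dg\asymp(\log n)^\kappa .
\]
The hyper-$g$ prior satisfies (C1) with $\kappa=0$. The hyper-$g/n$ and Zellner--Siow priors satisfy it with $\kappa=1$. For the first two theorems we also assume:

\smallskip\noindent\emph{(C2)} The rows of $X$ are i.i.d.\ $N(0,\Omega)$, with $\Omega$ nonsingular, and $X$ is independent of the residuals. The signal strength $\Delta^2=\beta'\Omega\beta$ is bounded away from zero and grows at most polynomially in $n$.

\smallskip
For a generic row $x$, let $\delta_\gamma^2=\mathrm{var}(x'\beta\mid x_\gamma)$, which vanishes exactly when $\gamma\supseteq\gamma_1$. Also let $V_n=n^2/\|\e\|^2$.

The following deterministic lemma takes the place of assumptions on limiting allocations. Its proof merges clusters, a device also used by Rajkowski (2019) to study the most probable partition.

\begin{lemma}
Let $\U$ be a subspace of $\mathbb R^n$ and let $\e\notin\U$. Put
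\[
R_A=\min_{u\in\U,\,\eta}\{\|\e-u-A\eta\|^2+\|\eta\|^2\},\qquad \theta_A=\|\hat\eta_A\|^2/R_A,
\]
where $\hat\eta_A$ is the minimizing $\eta$. For each $c>0$ there is $C=C(c,m)$ such that, for $n\ge2$,
\[
\sum_Av_AR_A^{-n/2}\,|\Sigma_A|^{1/2}e^{-cn\theta_A}\le\exp(Cn^{1/3}\log n)\sum_Av_AR_A^{-n/2}.
\]
\end{lemma}

We use the lemma after conditioning on the residuals and averaging over the design, as in model-X testing (Cand\`es et al., 2018; Gr\"unwald, Henzi and Lardy, 2024). Averaging over a Gaussian predictor inflates the kernel variance. Lemma 1 bounds the resulting cost, on the logarithmic scale, by $O(n^{1/3}\log n)$. This is offset by a gain of order at least $\sqrt n$, whatever the residual vector.

\begin{thmI}
Suppose (C1) and (C2) hold.\\
(I) Let $p$ and $\Omega$ be fixed. Then $\BF\stackrel{P}{\to}0$ for every fixed $\beta\ne0$ and every $\gamma_2\ne\gamma_1$ if and only if
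\begin{equation}\label{tail}
t(\log t)^{\kappa/2}\,P(|\e_1|>t)\to0\quad\mbox{as }t\to\infty .
\end{equation}
Under (\ref{tail}), $V_n\stackrel{P}{\to}\infty$. Moreover $\BF=O_P(V_n^{-(p_2-p_1)/2})$ if $\gamma_1\subsetneq\gamma_2$, and $\BF=O_P(e^{-cV_n})$ if $\gamma_1\not\subseteq\gamma_2$.\\
(II) Let $E\e_1^2<\infty$ and $(p_1+p_2)\log n=o(n)$. Almost surely, for all large $n$,
\begin{equation}\label{grow}
\log\BF\le-\frac{p_2}{2}\log\frac{n}{p_2}-cn\min(1,\delta_{\gamma_2}^2)+C(p_2+p_1\log n),
\end{equation}
where the first term is zero if $p_2=0$. If also $\gamma_1\subsetneq\gamma_2$ and $p_1\log n=o(\sqrt n)$, then $\BF=O_P\{(Cp_2/n)^{(p_2-p_1)/2}\}$.
\end{thmI}

\noindent{\footnotesize\bf REMARK 1.} Skewed, discrete and singular residual distributions are all covered. Student $t$ residuals satisfy (\ref{tail}) exactly when they have more than one degree of freedom. A finite mean suffices for the hyper-$g$ prior. It does not suffice for the hyper-$g/n$ or Zellner--Siow priors: take masses proportional to $1/(j^2t_j)$ at the points $t_j=\exp(j^4)$.

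\smallskip
\noindent{\footnotesize\bf REMARK 2.} If $p_1=O(n^{a_1})$ and $p_2\asymp n^{a_2}$ with $0\le a_1<a_2<1$, then (\ref{grow}) gives $\BF\to0$ almost surely, with no separation between the models. The last statement of (II) also covers growing models that differ by a single predictor.

\smallskip
When the number of models diverges, pairwise consistency does not determine the limit of $P(\mathcal M_1\mid Y)$. The next theorem handles all competitors together.

\begin{thmII}
Suppose (C1) and (C2) hold, $E\e_1^2<\infty$ and $p\to\infty$. Let $\pi(\gamma)\propto p^{-ap_\gamma}I(p_\gamma\le q_n)$ for a fixed $a>1$, where $p_1\le q_n$, $q_n\log(np)=o(n)$ and $p_1\log n=o(\sqrt n)$. There is a constant $C_1$ such that $P(\mathcal M_1\mid Y)\stackrel{P}{\to}1$ whenever
\[
\lambda_{\min}(\Omega)\min_{j\in\gamma_1}\beta_j^2\ge C_1\,\frac{p_1\log(np)}{n}.
\]
\end{thmII}

\noindent{\footnotesize\bf REMARK 3.} The order of this signal condition is no larger than in Chae, Lin and Dunson (2019). Their prior exponent must exceed a constant depending on the residual density, whereas any $a>1$ works here. Their designs are fixed and their prior is different, so Theorem II does not contain their result.

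\smallskip
For fixed designs we use the following condition.

\smallskip\noindent\emph{(C3)} The design is nonrandom with centered columns, $X_1$ and $X_2$ have full column rank, $\|\mu\|_\infty=O(1)$ and $\liminf\|\mu\|^2/n>0$. The true density is $f_0=\int N(\cdot\,;z,\sigma_0^2)\,dP^*(z)$, where $\sigma_0>0$ and $P^*$ has finite moments of all orders.

\smallskip
The mixing distribution need not be symmetric or have an exponential moment. Almost every draw from $DP(mP_0)$ qualifies, because $P_0$ has all moments.

\begin{thmIII}
Suppose (C1) and (C3) hold.\\
(I) Let $p$ and $\beta$ be fixed, let the entries of $X$ be uniformly bounded, and let $X'X/n$ have a nonsingular limit. If $\gamma_1\not\subseteq\gamma_2$, then $\BF\stackrel{a.s.}{\to}0$. If $\gamma_1\subsetneq\gamma_2$, then $\BF=O_P(n^{-(p_2-p_1)/2+\zeta})$ for every $\zeta>0$, and $\BF\stackrel{a.s.}{\to}0$ when $p_2-p_1\ge3$.\\
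(II) If $p_1=O(n^{a_1})$ and $p_2\asymp n^{a_2}$ with $0\le a_1<a_2<1$, then $\BF\stackrel{a.s.}{\to}0$, whether or not the models are nested.
\end{thmIII}

\noindent{\footnotesize\bf REMARK 4.} The restrictions on the design and on $F_0$ cannot all be removed together. Let $F_0$ be uniform on $\{7,8\}$, let the rows of $X$ cycle through $\{-1,1\}\times\{7,8\}$, and take $\beta=(1,0)'$ and $\gamma_2=\{1,2\}$. Then $X'X/n$ has a nonsingular limit, yet $\BF\ge n^{-C}(7/6)^n$ under (C1).

\head{4.\quad DISCUSSION}
Under a Gaussian design, the semiparametric $g$-prior selects predictors consistently far outside the support of its residual prior. In fixed dimensions only the tails can cause failure. The mechanism is the inequality $\|\e\|_A^2\ge\|\e\|_\infty^2/2$. Because the base measure and the kernel share one scale, an extreme residual inflates $\sigma$ even when it has its own cluster.

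We do not claim that the bound on $p_1$ or the signal condition in Theorem II is optimal. A characterization like (\ref{tail}) for centered fixed designs also remains open.

\head{APPENDIX: PROOF OF RESULTS}
Write $M=\|\e\|_\infty$, let $\phi_\Sigma$ be the $N(0,\Sigma)$ density, and put
\[
L_*=\sum_Av_A\|\e\|_A^{-n}=\sum_Aw_A\int\phi_{\sigma^2\Sigma_A}(\e)\,\frac{d\sigma}{\sigma},\qquad
I_q(G)=\int_{1+g\ge G}(1+g)^{-q/2}\pi_n(g)\,dg .
\]
We take $n$ large throughout.

\smallskip\noindent\textbf{Consequences of (C1)}: For any function $h\ge0$, a change of variable gives
\begin{equation}\label{double}
\int h(2g+1)\pi_n(g)\,dg\le(2c_0)^{-1}\int h(g)\pi_n(g)\,dg .
\end{equation}
Iterating (\ref{double}), and using Jensen's inequality, we obtain for $q,B,G\ge1$
\begin{equation}\label{Iq}
I_q(BG)\ge(2B)^{-Cq}I_q(G),\qquad e^{-q\lambda_n}\le I_q(1)\le e^{1-\lambda_n}.
\end{equation}
Now $Q_{A,1}(g)\le\|\e\|_A^2+\|\mu\|^2/g$, which is at most $(1+1/n)\|\e\|_A^2$ when $g\ge2n\|\mu\|^2/M^2$. Hence
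\begin{equation}\label{LB}
\log(L_*/L_1)\le Cp_1\{\lambda_n+\log(2+n\|\mu\|^2/M^2)\}.
\end{equation}

Next let $h(g)=(1+g)^{-q/2}\{R+S/(1+g)\}^{-n/2}$, with $R>0$ and $1\le q\le n/C_0$. If $1+g<nS/(C_0qR)$, then
\[
h(2g+1)/h(g)\ge2^{-q/2}\{1+C_0q/(3n)\}^{n/2}\ge2^{-q/2}e^{C_0q/8}.
\]
For a large constant $C_0$, (\ref{double}) shows that these $g$ contribute at most half of $\int h\pi_n$. Thus
\begin{equation}\label{half}
\int h\pi_n\le2\int_{1+g\ge nS/(C_0qR)}h\pi_n .
\end{equation}

\smallskip\noindent\textbf{Proof of Lemma 1}: Let $h=n^{-1/3}(\log n)^{1/2}$. Round each coordinate of $\hat\eta_A$ toward zero to a multiple of $h\sqrt{R_A/n}$, giving $\tilde\eta$. Merge clusters with equal rounded values, and call the resulting allocation $B=B(A)$.

With $u$ at its minimizing value, the objective defining $R_A$ equals $R_A+\sum_j(n_j+1)(\eta_j-\hat\eta_{A,j})^2$. Merging preserves $A\tilde\eta$ and does not increase the penalty. So $R_B\le(1+2h^2)R_A$, and $R_A^{-n/2}\le e^{nh^2}R_B^{-n/2}$.

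The squares of $k$ distinct integers sum to at least $(k-1)^3/12$. Therefore $B$ has $k_B\le1+(12n\theta_A/h^2)^{1/3}$ clusters. Put $D=(en)^m(n+1)^{1/2}$. Maximizing over $n\theta_A\ge0$ gives
\[
D^{k_B}e^{-cn\theta_A}\le\exp\{C\log n+C(\log n)^{3/2}/h\}.
\]
Consequently
\[
w_AR_A^{-n/2}e^{-cn\theta_A}\le\exp(Cn^{1/3}\log n)\,w_AD^{-k_B}R_B^{-n/2}.
\]
The sum of $m^k\prod(n_j-1)!$ over partitions of a set of size $N\le n$ is
\begin{equation}\label{ewens}
m(m+1)\cdots(m+N-1)\le m(N-1)!\,(en)^m .
\end{equation}
Hence the refinements $A$ of a given $B$ have total weight at most $w_B(en)^{mk_B}$. Sum over $A$ and then over $B$, and use $(n+1)^{-k_B/2}\le|\Sigma_B|^{-1/2}$. \qed

\medskip
For the next lemma, keep the notation of Lemma 1, with $\e$ and $\U$ nonrandom. Let $q=\dim\U$, and let $y$ be the projection of $\e$ on $\U^\perp$. Let $\Pi(A)\propto v_AR_A^{-n/2}\psi_A$ be a probability distribution, where $e^{-\ell}\le\psi_A\le1$. Let $(W,\xi)$ be an $n\times(d+1)$ matrix of independent standard normal variables, with last column $\xi$. For $\delta\ge0$ put
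\[
R_A^*=\min_{u\in\U,\,t\in\mathbb R^d}\|\e+\delta\xi-u-Wt\|_A^2,
\]
and let $\hat t_A$ be the minimizing $t$. Finally define
\begin{gather*}
\chi^2=\|(W,\xi)'y\|^2/\|y\|^2\sim\chi^2_{d+1},\qquad
\G=\{\|W\|_{op}\le3\sqrt n,\ \min_AR_A^*\ge\|y\|^2/n^2\},\\
K(r_0)=\sum_A\Pi(A)\Big(\frac{R_A}{R_A^*}\Big)^{n/2}\Big(\frac{R_A^*}{\|y\|^2}\Big)^{d/2}I(\delta^2+\|\hat t_A\|^2\ge r_0^2).
\end{gather*}

\begin{lemma}
Fix $\alpha\in(0,1]$. There are constants $c_*,c,C$, depending only on $\alpha$ and $m$, such that the following holds for $n\ge C$. If $q\log n+\ell\le c_*\sqrt n$ and $0\le d\le c_*n/\log n$, then $P(\G^c)\le e^{-cn}$ and, for all $\delta,r_0\ge0$,
\[
E\{K(r_0)e^{-\alpha\chi^2/2}I_\G\}\le C^{d+1}\exp\{-c\min(n,n^2r_0^2/\|y\|^2)\}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma 2}: Identify $\U^\perp$ with $\mathbb R^N$, $N=n-q$, and project $W$, $\xi$ and $A$ on it. Denote the projection of $A$ by $\tilde A$.

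The squared cosine between $y$ and the span of $(W,\xi)$ has the $Beta\{(d+1)/2,(N-d-1)/2\}$ distribution. It exceeds $3/4$ with exponentially small probability. Otherwise (\ref{basic}) gives $R_A^*\ge\|y\|^2/\{4(n+1)\}$ for every $A$. Together with the standard tail bound for the norm of a Gaussian matrix, this bounds $P(\G^c)$.

Fix $A$ and drop it from $R,R^*,\theta,\hat t$. Put $\Sigma=I_N+\tilde A\tilde A'$, $\|x\|_\Sigma^2=x'\Sigma^{-1}x$ and $b=R/\|y\|^2\le1$. Then
\[
R=\|y\|_\Sigma^2,\qquad R^*=\min_t\|y+\delta\xi-Wt\|_\Sigma^2,\qquad
\hat\eta=\tilde A'\Sigma^{-1}y,\qquad|\Sigma|\le|\Sigma_A|.
\]
Also $\|y\|^2\le2\|y-\tilde A\hat\eta\|^2+2n\|\hat\eta\|^2\le2R(1+n\theta)$, which implies
\begin{equation}\label{slack}
\theta+b\ge1/(3\sqrt n).
\end{equation}

\emph{Step 1: an integral bound.} The term of $K(r_0)$ multiplying $\Pi(A)$ is
\[
K_A=R^{n/2}\|y\|^{-d}(R^*)^{-(n-d)/2}I(\delta^2+\|\hat t\|^2\ge r_0^2).
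\]
With $a_n^{-1}=2^{(n-d)/2-1}\Gamma\{(n-d)/2\}$,
\[
(R^*)^{-(n-d)/2}=a_n\int_0^\infty\sigma^{-(n-d)}e^{-R^*/2\sigma^2}\,\frac{d\sigma}{\sigma}.
\]
Under the normalized integrand, $R^*/\sigma^2\sim\chi^2_{n-d}$. So on $\G$ at least half of the integral comes from $\sigma^2\ge\sigma_-^2:=\|y\|^2/(2n^3)$. Further,
\[
\int e^{-\|y+\delta\xi-Wt\|_\Sigma^2/2\sigma^2}\,dt=(2\pi\sigma^2)^{d/2}|W'\Sigma^{-1}W|^{-1/2}e^{-R^*/2\sigma^2}.
\]
By symmetry about $\hat t$, at least half of this integral comes from $\|t\|\ge\|\hat t\|$. On $\G$ we have $|W'\Sigma^{-1}W|\le(9n)^d$. Writing $r^2=\delta^2+\|t\|^2$, we conclude that
\begin{equation}\label{int}
K_AI_\G\le\frac{4a_n(2n)^{d/2}R^{n/2}}{\|y\|^d}\int_{r\ge r_0}\int_{\sigma\ge\sigma_-}\sigma^{-n}e^{-\|y+\delta\xi-Wt\|_\Sigma^2/2\sigma^2}\,\frac{d\sigma}{\sigma}\,dt .
\end{equation}
When $d=0$, the integral over $t$ means evaluation at $r=\delta$.

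\emph{Step 2: averaging over the design.} For fixed $t$, write $\delta\xi-Wt=rz$ with $z\sim N(0,I_N)$ and $(y'z)^2/\|y\|^2\le\chi^2$. Put
\[
s^2=\sigma^2+r^2,\quad u=r^2/s^2,\quad\Sigma_u=(1-u)\Sigma+uI,\quad R_u=y'\Sigma_u^{-1}y,\quad Z=R/s^2 .
\]
Then $E\phi_{\sigma^2\Sigma}(y+rz)=\phi_{s^2\Sigma_u}(y)$. Concavity of the log determinant gives $|\Sigma|/|\Sigma_u|\le|\Sigma_A|^u$. The function $R_u$ is convex in $u$, with derivative $\|\hat\eta\|^2$ at zero, so $R_u\ge R(1+u\theta)$.

Tilt the law of $z$ by $\phi_{\sigma^2\Sigma}(y+rz)$. Then $y'z/\|y\|$ is normal, with variance at most one and squared mean $uR_u^2/(s^2\|y\|^2)\ge uZb$. A normal variable $T$ with variance at most one satisfies $Ee^{-\alpha T^2/2}\le e^{-\alpha(ET)^2/4}$. Therefore
\[
E\big\{\sigma^{-n}e^{-\|y+rz\|_\Sigma^2/2\sigma^2-\alpha\chi^2/2}\big\}
\le s^{-n}e^{-Z/2}(1-u)^{-q/2}|\Sigma_A|^{u/2}e^{-\alpha uZ(\theta+b)/4}.
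\]
Insert this in (\ref{int}) and use $d\sigma/\sigma=(1-u)^{-1}ds/s$. The integral over $s$ becomes an expectation over $Z\sim\chi^2_{n-d}$:
\begin{equation}\label{EZ}
E(K_Ae^{-\alpha\chi^2/2}I_\G)\le4(2nb)^{d/2}E_Z\Big(s^{-d}\int F\,dt\Big),\quad
F=\frac{|\Sigma_A|^{u/2}e^{-\alpha uZ(\theta+b)/4}}{(1-u)^{q/2+1}} .
\end{equation}
The integral is over $r_0^2\le r^2\le s^2-\sigma_-^2$. On this range $(1-u)^{-1}\le2n^3/Z$.

\emph{Step 3: small $Z$.} Use $F\le(2n^3/Z)^{q/2+1}2^{n/2}$ and $\|t\|\le s$. The unit ball has volume at most $6$ in every dimension. Dropping the factor $e^{-Z/2}$ from the $\chi^2$ density, and using $n-d\ge0.9n$, gives
\[
E(Z^{-q/2-1};Z<n/100)\le n(e/90)^{0.45n}\le ne^{-1.5n}.
\]
For small $c_*$, the part of (\ref{EZ}) with $Z<n/100$ is therefore at most $e^{-n}$.

\emph{Step 4: the remaining $Z$.} Now $(1-u)^{-1}\le200n^2$, so $-\log(1-u)\le Cu\log n$. Let $c_1=\alpha/2400$. By (\ref{slack}),
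\[
\alpha Z(\theta+b)/4\ge c_1\sqrt n+c_1n\theta+2c_1nb .
\]
Since $0\le u\le1$, we get $F\le J_Ae^{-2c_1nub}$, where
\[
J_A=1+|\Sigma_A|^{1/2}\exp\{C(q+1)\log n-c_1n\theta_A-c_1\sqrt n\}.
\]
We have both $nub=nZr^2/\|y\|^2\ge n^2r_0^2/(100\|y\|^2)$ and $nub\ge nb\|t\|^2/s^2$. Apply each bound to one factor $e^{-c_1nub}$ and integrate over $t$. This part of (\ref{EZ}) is at most
\[
4(2\pi/c_1)^{d/2}J_A\exp(-cn^2r_0^2/\|y\|^2).
\]
Finally, Lemma 1 gives, for small $c_*$,
\[
\sum_A\Pi(A)J_A\le1+\exp\{\ell+C(q+n^{1/3})\log n-c_1\sqrt n\}\le2 .
\]
Averaging over $A$ completes the proof. \qed

\medskip
Call a random variable $U\ge0$ \emph{$d$-controlled} if, conditionally on $\e$, we have $E(Ue^{-\alpha\chi^2/2})\le C^{d+1}$ for some $\chi^2_{d+1}$ variable $\chi^2$. Such a variable is $O_P(C^{d+1})$, with a larger $C$. Put
\[
\rho_\gamma=\|\e\|^2/\min_AR_{A,\gamma},\qquad\omega_\gamma=16C_0p_\gamma/(\Delta^2V_n).
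\]

\begin{lemma}
Suppose (C1) and (C2) hold, fix $\alpha\in(0,1]$, and condition on $\e$ with $\|\e\|\ge1$. Let $p_\gamma\le c_*n/\log n$, with $c_*$ small enough. Outside an event of probability $e^{-cn}$, we have $\rho_\gamma\le n^2$, $\|\mu\|\le2\sqrt n\Delta$ and $L_\gamma=L_\gamma'+L_\gamma''$, where
\begin{align}
L_\gamma'&\le L_*\{\rho_\gamma^{p_\gamma/2}e^{-c\min(n,\Delta^2V_n)}+e^{-n/4}\}U_\gamma,\label{b1}\\
L_\gamma''&\le L_*\,\omega_\gamma^{p_\gamma/2}e^{-c\min(n,\delta_\gamma^2V_n)}U_\gamma .\label{b2}
\end{align}
Here $U_\gamma$ is $p_\gamma$-controlled and $L_\emptyset''=0$. If $\gamma\supsetneq\gamma_1$ and $p_1\log n=o(\sqrt n)$, then also
\begin{equation}\label{b3}
L_\gamma''\le L_1\,\omega_\gamma^{(p_\gamma-p_1)/2}\tilde U_\gamma,
\end{equation}
where $\tilde U_\gamma$ is $(p_\gamma-p_1)$-controlled. The constants are uniform in $\gamma$ and $\e$.
\end{lemma}

\noindent\textbf{Proof of Lemma 3}: Put $d=p_\gamma$ and $\delta=\delta_\gamma$. By Gaussian regression, there is a standard normal matrix $(W,\xi)$ such that $W$ has the same span as $X_\gamma$ and
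\[
\mu=(\Delta^2-\delta^2)^{1/2}W_1+\delta\xi .
\]
Here $W_1$ is the first column of $W$, and its term is absent if $d=0$. Apply Lemma 2 with $\U=\{0\}$ and $\psi_A=1$, so that $R_A^*=R_{A,\gamma}$. Work on $\G\cap\{\|\mu\|\le2\sqrt n\Delta\}$, and if $d\ge1$ require also $\|W_1\|\ge0.9\sqrt n$. We divide the allocations into three types. The first two make up $L_\gamma'$.

\emph{Type 1: $\delta^2+\|\hat t_A\|^2\ge(\Delta/20)^2$.} These contribute at most $L_*\rho_\gamma^{d/2}K(\Delta/20)$. If $d=0$, every allocation has this type.

\emph{Type 2: not of type 1, and $\|W_1\|_A\le\|W_1\|/2$.} Fix $A$. On this set of values of $W_1$, (\ref{basic}) gives
\[
\phi_I(W_1)/\phi_{\Sigma_A/4}(W_1)\le|\Sigma_A/4|^{1/2}\le2^{-n/2}.
\]
Let $R_A^-$, $\G^-\supseteq\G$ and $\chi_-^2\le\chi^2$ be the analogues of $R_A^*$, $\G$ and $\chi^2$ with $W_1$ deleted. If $W_1$ is drawn from $N(0,\Sigma_A/4)$, its direction is uniform for the norm $\|\cdot\|_A$. Given the other columns and $\xi$, the ratio $R_A^*/R_A^-$ is then $Beta\{(n-d)/2,1/2\}$. Its moment of order $-(n-d-1)/2$ is at most $C\sqrt n$. Since $R_A/R_A^*\le n^2$ on $\G$, integration over $W_1$ alone yields
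\begin{align*}
E_{W_1}\{(R_A/R_A^*)^{n/2};\G,\mbox{ type 2}\}
&\le Cn^{d+3/2}2^{-n/2}(R_A/R_A^-)^{(n-d-1)/2}I_{\G^-}\\
&\le Cn^{2d+1}2^{-n/2}\Big\{1+\Big(\frac{R_A}{R_A^-}\Big)^{n/2}\Big(\frac{R_A^-}{\|\e\|^2}\Big)^{(d-1)/2}\Big\}I_{\G^-}.
\end{align*}
Multiply by $\Pi(A)e^{-\alpha\chi_-^2/2}$, sum over $A$, and apply Lemma 2 with $d-1$ columns. The type 2 contribution is at most $L_*e^{-n/4}$ times a $d$-controlled variable.

\emph{Type 3: all other allocations.} The generalized least squares fit is $(\Delta^2-\delta^2)^{1/2}W_1+W\hat t_A$. Hence
\[
S_{A,\gamma}^{1/2}\ge0.99\Delta(0.45\sqrt n)-3\sqrt n\Delta/20\ge\sqrt n\Delta/4 .
\]
By (\ref{half}), at the cost of a factor $2$ we may restrict to
\begin{equation}\label{gbig}
(1+g)^{-1}\le\omega_\gamma R_{A,\gamma}/\|\e\|^2 .
\end{equation}
Thus $L_\gamma''\le2L_*\omega_\gamma^{d/2}K(\delta)$. Lemma 2 now gives (\ref{b1}) and (\ref{b2}), with $U_\gamma$ the sum of the three normalized variables, each multiplied by $I_\G$.

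For (\ref{b3}), condition also on $X_1$ and let $\U$ be its span. Then $R_A=R_{A,1}$. Take $\Pi$ to be the posterior of $A$ under $\mathcal M_1$, so that
\[
\psi_A=\int(1+g)^{-p_1/2}\{Q_{A,1}(g)/R_{A,1}\}^{-n/2}\pi_n(g)\,dg\le1 .
\]
Outside an exponentially small event, $\|y\|\ge\|\e\|/2$ and $\|\mu\|\le2\sqrt n\Delta$. Then $S_{A,1}/R_{A,1}\le(n+1)\|Y\|^2/\|y\|^2\le n^C$, and (\ref{Iq}) gives $\psi_A\ge n^{-Cp_1}$.

The span of $X_\gamma$ is that of $X_1$ and $p_\gamma-p_1$ independent standard normal columns. So Lemma 2 applies with $d=p_\gamma-p_1$, $\delta=0$ and $R_A^*=R_{A,\gamma}$. Nesting gives $Q_{A,\gamma}/R_{A,\gamma}\ge Q_{A,1}/R_{A,1}$. Combining this with (\ref{gbig}) and $\|y\|\le\|\e\|$, we obtain $L_\gamma''\le2L_1\omega_\gamma^{(p_\gamma-p_1)/2}K(0)$. \qed

\medskip\noindent\textbf{Proof of Theorem I}: Take $\alpha=1$ and write $\bar F(t)=P(|\e_1|>t)$. By the strong law, $\|\e\|^2\ge cn$ for all large $n$, and hence $V_n\le Cn$.

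\emph{Case (I).} We first show that, for any $F_0$,
\begin{equation}\label{rho}
\rho_\gamma=O_P(\|\e\|^2/M^2).
\end{equation}
Let $H$ be the projection on the span of $X$. Choose $i$ with $|\e_i|=M$, and let $a$ be the $i$th column of $I-H$. Given $\e$, rotational invariance gives $EH_{ii}=p/n$ and $E\|H\e\|^2\le pM^2$. Thus $\|a\|_1\le1+(nH_{ii})^{1/2}=O_P(1)$ and $|a'\e|\ge M-H_{ii}^{1/2}\|H\e\|=M\{1-o_P(1)\}$. Since $a'X=0$, the Cauchy--Schwarz inequality and (\ref{basic}) give $R_{A,\gamma}\ge(a'\e)^2/(2\|a\|_1^2)$ for every $A$. This proves (\ref{rho}).

\emph{Sufficiency.} Assume (\ref{tail}), and put $t_n=n(\log n)^{-\kappa/2}$. Then
\[
E\min(\e_1^2,t_n^2)=\int_0^{t_n}2t\bar F(t)\,dt=o(t_n^2/n).
\]
So $\|\e\|^2=o_P(t_n^2)$, that is, $V_n/\lambda_n\stackrel{P}{\to}\infty$.

The empirical distribution function $G_n$ of a uniform sample satisfies $P\{\sup_tG_n(t)/t\ge x\}\le1/x$ (Daniels, 1945). By the quantile transform and $\bar F(t)\le C/t$,
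\[
\|\e\|^2=\int_0^M2t\,\#\{i:|\e_i|>t\}\,dt=O_P(nM).
\]
Thus $n/M=O_P(V_n)$. By (\ref{LB}) and (\ref{rho}), both $L_*/L_1$ and $\rho_{\gamma_2}$ are at most $e^{o_P(V_n)}$. Now (\ref{b1}) gives $L_2'/L_1=O_P(e^{-cV_n})$. In the non-nested case, (\ref{b2}) gives the same bound for $L_2''/L_1$. In the nested case, (\ref{b3}) gives $L_2''/L_1=O_P(V_n^{-(p_2-p_1)/2})$.

\emph{Necessity.} Suppose $t(\log t)^{\kappa/2}\bar F(t)\ge c$ along a sequence $t\to\infty$. For each such $t$, choose $s\le t$ with
\[
s^{3/2}\bar F(s)\ge\tfrac12\sup_{u\le t}u^{3/2}\bar F(u).
\]
The supremum diverges, so $s\to\infty$. Since $u^{-1/2}(\log u)^{\kappa/2}$ is eventually decreasing, $s(\log s)^{\kappa/2}\bar F(s)\ge c/2$. The choice of $s$ also gives $E\min(\e_1^2,s^2)\le8s^2\bar F(s)$.

Consider the sample sizes $n=\lceil1/\bar F(s)\rceil$, for which $n^2/s^2\le C\lambda_n$. We have $P(M>s)\ge1-e^{-1}$ and $E\sum_i\min(1,\e_i^2/s^2)\le16$. So with probability at least $1/2$,
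\begin{equation}\label{bad}
n^2/M^2\le C\lambda_n\quad\mbox{and}\quad\|\e\|^2/M^2\le160 .
\end{equation}
Apply Lemma 2 with $\U=\{0\}$, $\psi_A=1$, $\delta=0$ and $W$ spanning $X_1$. With (\ref{Iq}) and (\ref{rho}), it shows that on the event (\ref{bad}),
\[
L_1\le e^{1-\lambda_n}L_*\rho_{\gamma_1}^{p_1/2}K(0)=O_P(1)\,e^{-\lambda_n}L_* .
\]
For the empty model, Jensen's inequality and $\log(1+x)\le x$ give
\[
\log\frac{L_\emptyset}{L_*}\ge-\frac n2\sum_A\Pi(A)\log\frac{\|\mu+\e\|_A^2}{\|\e\|_A^2}
\ge-n\mu'\sum_A\Pi(A)\frac{\Sigma_A^{-1}\e}{\|\e\|_A^2}-\frac{n\|\mu\|^2}{M^2}.
\]
Given $\e$, the linear term in $\mu$ is symmetric about zero. Also $\|\mu\|^2\le2n\Delta^2$ with probability tending to one. So, with probability bounded away from zero along these sample sizes,
\[
\log(L_\emptyset/L_1)\ge(1-C\Delta^2)\lambda_n-O(1),
\]
where $C$ does not depend on $\beta$. Consistency fails for $\gamma_2=\emptyset$ and any $\beta\ne0$ with $C\Delta^2\le1$.

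\emph{Case (II).} Almost surely $V_n\asymp n$ and $M\ge c$ for large $n$. By (\ref{LB}), $L_*/L_1\le n^{Cp_1}$ on the event in Lemma 3. Markov's inequality and the $\chi^2$ tail bound give $U_{\gamma_2}\le C^{p_2}n^C$ outside an event of conditional probability $O(n^{-2})$. By (\ref{b1}), (\ref{b2}) and the Borel--Cantelli lemma, almost surely for large $n$,
\[
\BF\le e^{-c'n}+n^{Cp_1}(Cp_2/n)^{p_2/2}\exp\{-cn\min(1,\delta_{\gamma_2}^2)\}
\]
for some $c'>0$. Since $p_2\log n=o(n)$, taking $c<c'$ gives (\ref{grow}). Using (\ref{b3}) in place of (\ref{b2}) gives the last assertion. \qed

\medskip\noindent\textbf{Proof of Theorem II}: Take $\alpha=\min\{1,(a-1)/12\}$. Condition on $\e$, with $V_n\asymp n$ and $M\ge c$. There are $e^{o(n)}$ models with $p_\gamma\le q_n$, so the events in Lemma 3 hold simultaneously with probability tending to one. On these events $L_*/L_1\le n^{Cp_1}$.

For each $d$, at most $2p^d$ of the variables $U_\gamma,\tilde U_\gamma$ have index $d$. Also
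\[
P\{\chi^2_{d+1}>12(d+1)\log p\}\le2^{(d+1)/2}p^{-3(d+1)}\le p^{-2(d+1)}.
\]
We may therefore restrict to the event that none of the associated $\chi^2$ variables exceeds its threshold. On this event, a $d$-controlled variable has expectation at most $C^{d+1}p^{(a-1)(d+1)/2}$. For $d\ge1$ this is at most $C^{d+1}p^{(a-1)d}$.

We bound the expectation, on all these events, of the posterior odds
\[
\sum_{\gamma\ne\gamma_1,\ p_\gamma\le q_n}p^{-a(p_\gamma-p_1)}L_\gamma/L_1 .
\]
By (\ref{b1}), the terms $L_\gamma'$ contribute at most $\exp\{-cn+Cq_n\log(np)\}\to0$. By (\ref{b3}), the terms $L_\gamma''$ with $\gamma\supsetneq\gamma_1$ contribute at most
\[
\sum_{d\ge1}p^d\,p^{-ad}\,C^{d+1}p^{(a-1)d}(Cq_n/n)^{d/2}\to0 .
\]
For the other models, $\delta_\gamma^2\ge\lambda_{\min}(\Omega)\min_{j\in\gamma_1}\beta_j^2$. By (\ref{b2}), their terms $L_\gamma''$ contribute at most the same series multiplied by $p^{ap_1}n^{Cp_1}(np)^{-cC_1p_1}$. This factor is at most one for large $C_1$. Markov's inequality completes the proof. \qed

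\medskip\noindent\textbf{Proof of Theorem III}: We use Theorems 4 and 6 of Barber (2024). Let $z$ be a uniformly random permutation of a vector in $[-b,b]^n$ whose entries have mean $\bar z$ and variance $s^2$. There is a universal sequence $\iota_n=O(\log n/n)$ such that, for $u\in\mathbb R^n$,
\begin{align}
\log Ee^{u'(z-\bar z1_n)}&\le(1+\iota_n)b^2\|u\|^2/2,\label{hoef}\\
\log Ee^{u'(z-\bar z1_n)}&\le\frac{(1+\iota_n)(s^2+4\iota_nb^2)\|u\|^2}{2\{1-\frac23(1+\iota_n)b\|u\|_\infty\}},\label{bern}
\end{align}
the latter whenever its denominator is positive.

By scale invariance take $\sigma_0=1$. Put $T=n^\nu$ for a small fixed $\nu>0$. Constants in exponents of $T$ will not depend on $\nu$. ``Eventually'' means almost surely for all large $n$. Let $H$, $H_2$ and $P_A$ be the orthogonal projections on the spans of $(X_1,X_2)$, $X_2$ and $A$.

For centered unit vectors $u$, each moment of $u'\e$ is bounded uniformly in $u$ and $n$. By the Borel--Cantelli lemma and the strong law, eventually $M\le T$, $\|\e\|^2\ge cn$, and $Y$ belongs to
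\[
\mathcal T=\{\|Y\|^2\le Cn,\ \ \mu'Y\ge\|\mu\|^2/2,\ \ \|H(Y-\mu)\|^2\le(p_1+p_2)T\}.
\]
The normal component of the residuals also ensures that eventually $\|(I-H_2)Y\|^2\ge cn$.

\emph{Step 1: comparison with the true likelihood.} We use moment matching, as in Ghosal and van der Vaart (2001). Move the mass of $P^*$ outside $[-T,T]$ to the nearest endpoint. This does not decrease the mixture density on $[-T,T]$. Let $J=\lceil10T^2\rceil$. By Carath\'eodory's theorem, some probability measure $\sum_{j=0}^Jb_j\delta_{z_j}$ on $[-T,T]$ matches the resulting integrals of $z^le^{-z^2/2}$ for $0\le l<J$.

For $|x|,|z|\le T$, the first $J$ terms of the series for $e^{xz}$ have relative error at most $e^{2T^2}(eT^2/J)^J\le e^{-11T^2}$. Hence $f_0(x)\le(1+1/n)\sum_jb_j\phi_1(x-z_j)$ on $[-T,T]$.

Expand the product of these bounds at $\e_1,\ldots,\e_n$ over labelings of the subjects. Each $A$ arises from at most $(J+1)^{J+1}$ labelings. For each labeling, (\ref{ewens}) gives
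\[
\prod_jb_j^{n_j}\le\prod_jn_j!\,/\,n!\le n^{CJ}w_A .
\]
By the variational formula for $\|\e\|_A^2$, the corresponding product of normal densities is at most $\{(n+1)e^{T^2}\}^{(J+1)/2}\phi_{\Sigma_A}(\e)$. Integrating over $1\le\sigma\le e^{1/n}$ shows that $\phi_{\Sigma_A}(\e)\le en\int\phi_{\sigma^2\Sigma_A}(\e)\,d\sigma/\sigma$. Together with (\ref{LB}), this gives eventually
\begin{equation}\label{evid}
\prod_if_0(\e_i)\le e^{CT^4}L_*\le e^{CT^4}n^{Cp_1}L_1 .
\end{equation}

\emph{Step 2: discarding sets of small prior measure.} Under the fitted model $\mathcal M_2$, write $Y=\tilde\mu+\tilde\e$, with $\tilde\mu=X_2\beta_{\gamma_2}$. Given $(A,g,\sigma)$, these are independent centered normal vectors, and
\[
\mathrm{cov}(\tilde\e)=\sigma^2\Sigma_A,\qquad g\sigma^2H_2\preceq\mathrm{cov}(\tilde\mu)\preceq g\sigma^2\Sigma_A .
\]
In particular, the density of $\tilde\mu$ on the span of $X_2$ is at most $(2\pi g\sigma^2)^{-p_2/2}$.

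Eventually $c\le Q_{A,2}(g)\le Cn$ for all $A$ and $g$. Given $(A,g,Y)$, we have $Q_{A,2}(g)/\sigma^2\sim\chi_n^2$. So restricting to $1/n\le\sigma\le C$ loses at most half of $L_2$. Let $\Q$ be the joint measure of $(A,g,\sigma,\tilde\mu,Y)$ under this restriction. Its total mass is $O(\log n)$.

For a set $B$ of these variables, let $L_2(B)$ be its contribution to the restricted marginal density. Then $E\{L_2(B)/\prod_if_0(\e_i)\}=\Q(B)$, as in the classical argument of Schwartz (1965). For any sequence of sets $B$, (\ref{evid}), Markov's inequality and the Borel--Cantelli lemma give eventually
\begin{equation}\label{discard}
L_2(B)/L_1\le e^{T^5}n^{Cp_1}\Q(B).
\end{equation}

For a centered vector $v$ and $x\ge C\log n$, the prior on $A$ satisfies
\begin{equation}\label{PA}
\Pr(\|P_Av\|^2>Cx\|v\|_\infty^2)\le e^{-x}.
\end{equation}
Indeed $Ee^k=\prod_{i=0}^{n-1}(em+i)/(m+i)\le n^C$, so $\Pr(k>2x)\le e^{-x}/2$. Given the cluster sizes, the partition is a uniform permutation of a fixed one. Applying (\ref{hoef}) on a $1/2$-net of the unit sphere of its span, of size at most $5^k$, gives (\ref{PA}).

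On $\mathcal T$, either $\|P_A\mu\|^2\ge cn$ or $\mu'(I-P_A)Y\ge\|\mu\|^2/4$. Since $(I-P_A)\Sigma_A(I-P_A)=I-P_A$, the latter statistic has variance at most $(1+g)\sigma^2\|\mu\|^2$ given $(A,g,\sigma)$. With (\ref{PA}), this yields for $G\ge1$
\begin{equation}\label{smallg}
\Q(\mathcal T,\ g\sigma^2\le G)\le C(\log n)e^{-cn/G}.
\end{equation}

\emph{Case (I).} Every $v$ in the range of $H$ is centered and satisfies $\|v\|_\infty^2\le C\|v\|^2/n$. Apply (\ref{PA}) with $x=T^6$ to an orthonormal basis of this range. Outside the resulting exceptional set, all such $v$ satisfy
\begin{equation}\label{a}
\|P_Av\|^2\le CT^6\|v\|^2/n,\quad\mbox{and hence}\quad v'\Sigma_Av\le CT^6\|v\|^2 .
\end{equation}
By normal tail bounds and (\ref{smallg}), we may also require
\begin{equation}\label{b}
\|H\tilde\e\|\le T^6,\quad\big|\|\tilde\e\|_A/\sigma-\sqrt n\big|\le T^3,\quad\|\tilde\e\|_\infty\le T^3\sigma,\quad g\sigma^2\ge n/T^6 .
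\end{equation}
Within $\mathcal T$, the discarded set has $\Q$-measure at most $e^{-cT^6}$. By (\ref{discard}), its contribution to $\BF$ is eventually smaller than any power of $1/n$.

On the remaining set, $v=\tilde\mu-\mu=H(\e-\tilde\e)$ has $\|v\|\le2T^6$. If $\gamma_1\not\subseteq\gamma_2$, then $\|v\|\ge c\sqrt n$ always. So nothing remains, and $\BF\to0$ almost surely.

Now let $\gamma_1\subsetneq\gamma_2$ and $d=p_2-p_1$. Since $\|\tilde\e\|\ge\|\e\|-\|v\|\ge c\sqrt n$, (\ref{b}) gives $\sigma\ge cT^{-3}$. Hence $(A,\sigma)$ belongs to
\[
\mathcal S=\big\{T^{-4}\le\sigma\le C,\ \ \big|\|\e\|_A/\sigma-\sqrt n\big|\le T^{10}\big\}.
\]
Let $L_\circ$ be the mass of $\mathcal S$ under $w_A\phi_{\sigma^2\Sigma_A}(\e)\,d\sigma/\sigma$, and let $\Pi_\circ$ be this measure normalized on $\mathcal S$. By (\ref{a}) and $\|v\|_A^2\ge\|v\|^2-\|P_Av\|^2$, for small $\nu$,
\[
\frac{\phi_{\sigma^2\Sigma_A}(\e-v)}{\phi_{\sigma^2\Sigma_A}(\e)}\le2\exp\Big(\frac{v'\Sigma_A^{-1}\e}{\sigma^2}-\frac{\|v\|^2}{2\sigma^2}\Big).
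\]
Use the bound on the density of $\tilde\mu$, together with $g\ge cn/T^6$. The remaining part of $L_2$ is then at most $T^Cn^{-d/2}I_{p_1}(n/T^7)L_\circ D$, where
\[
D=\int\!\!\int_{\|v\|\le2T^6}\exp\Big(\frac{v'\Sigma_A^{-1}\e}{\sigma^2}-\frac{\|v\|^2}{2\sigma^2}\Big)\,dv\,d\Pi_\circ(A,\sigma).
\]
Here $v$ ranges over the span of $X_2$, and $D=0$ if $L_\circ=0$.

On $\mathcal S$ we have $\|\e\|_A^2\ge n/(2T^8)$. So $Q_{A,1}(g)\le(1+1/n)\|\e\|_A^2$ when $1+g\ge nT^9$. By (\ref{Iq}),
\[
L_1\ge cI_{p_1}(nT^9)L_\circ\ge T^{-C}I_{p_1}(n/T^7)L_\circ .
\]
Thus eventually $\BF\le T^Cn^{-d/2}(1+D)$.

Condition on the unordered residuals, with $M\le T$. Permuting $\e$ and the rows of $A$ together preserves the weights $\Pi_\circ$ and permutes $z=\Sigma_A^{-1}\e$. For subject $i$ in cluster $j$, $z_i$ equals $\e_i$ minus the cluster total divided by $n_j+1$. So $\|z\|_\infty\le2T$. On $\mathcal S$ we also have $\|z\|^2/n\le\|\e\|_A^2/n\le\sigma^2(1+T^{10}/\sqrt n)^2$.

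The vector $u=v/\sigma^2$ is centered, with $\|u\|\le T^C$ and $\|u\|_\infty\le T^C/\sqrt n$. For small $\nu$, (\ref{bern}) bounds the permutation average of $e^{u'z}$ by $\exp\{\|v\|^2/(2\sigma^2)+o(1)\}$, uniformly in $A$, $\sigma$ and $v$. Hence $E(D;M\le T)\le T^C$. As $\nu$ is arbitrarily small, the stated rate follows. If $d\ge3$, Markov's inequality and the Borel--Cantelli lemma give $D\le n^{5/4}$ eventually, and so $\BF\to0$ almost surely.

\emph{Case (II).} Put $b=(1-a_2)/2$, and choose $5\nu<\min(a_2,b)$. By (\ref{smallg}), $\Q(\mathcal T,g\sigma^2\le n^b)\le\exp(-cn^{1-b})$. On $\mathcal T$, the vector $H_2Y$ lies in a fixed $p_2$-dimensional ball of radius $(2p_2T)^{1/2}$, whose volume is at most $(4\pi eT)^{p_2/2}$. The bound on the density of $\tilde\mu$ gives
\[
\Q(\mathcal T,\ g\sigma^2>n^b)\le C(\log n)(2eT/n^b)^{p_2/2}.
\]
So $\Q(\mathcal T)\le\exp(-cn^{a_2})$. Since $T^5+p_1\log n=o(n^{a_2})$, (\ref{discard}) completes the proof. \qed

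\medskip\noindent\textbf{Proof of Remark 4}: Omit the factor $\Gamma(n/2)/(2\pi^{n/2})$ common to both models, and write $x_1,x_2$ for the columns of $X$. Since $x_1$ takes both signs, $\|\e-bx_1\|_\infty\ge7$ for every $b$. Thus $R_{A,1}\ge49/2$ for all $A$, and $L_1\le(49/2)^{-n/2}$.

The entries of $\e-x_2$ lie in $\{-1,0,1\}$. Let $A$ be the partition into their level sets. Then $w_A\ge n^{-C}3^{-n}$, $|\Sigma_A|\le(n+1)^3$ and $Q_{A,2}(g)\le2+Cn/g$. Restricting to $g\ge n^2$ and using (\ref{Iq}) gives $L_2\ge n^{-C}18^{-n/2}$. The ratio is at least $n^{-C}(7/6)^n$. \qed

\begin{thebibliography}{99}
\bibitem{r1} Barber, R. F. (2024), ``Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables'', arXiv:2404.06457.
\bibitem{r2} Bariletto, N. and Walker, S. G. (2026), ``Posterior consistency of infinite Gaussian mixtures with Kullback--Leibler support'', arXiv:2612.37389.
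\bibitem{r3} Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018), ``Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection'', J. Royal Statist. Soc., Series B, 80, 551--577.
\bibitem{r4} Chae, M., Lin, L. and Dunson, D. B. (2019), ``Bayesian sparse linear regression with unknown symmetric error'', Information and Inference, 8, 621--653. Conditions are quoted from arXiv:1608.02143.
\bibitem{r5} Daniels, H. E. (1945), ``The statistical theory of the strength of bundles of threads. I'', Proc. Royal Soc. London, Series A, 183, 405--435.
\bibitem{r6} Ghosal, S. and van der Vaart, A. W. (2001), ``Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities'', Ann. Statist., 29, 1233--1263.
\bibitem{r7} Gr\"unwald, P., Henzi, A. and Lardy, T. (2024), ``Anytime-valid tests of conditional independence under model-X'', J. Amer. Statist. Assoc., 119; arXiv:2209.12637.
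\bibitem{r8} Guo, R. and Speckman, P. (2009), ``Bayes factor consistency in linear models'', International Workshop on Objective Bayes Methodology, Philadelphia.
\bibitem{r9} Kundu, S. and Dunson, D. B. (2011, 2014), ``Bayes variable selection in semiparametric linear models'', arXiv:1108.2722; J. Amer. Statist. Assoc., 109, 437--447.
\bibitem{r10} Kyung, M., Gill, J. and Casella, G. (2009), ``Characterizing the variance improvement in linear Dirichlet random effects models'', Statistics and Probability Letters, 79, 2343--2350.
\bibitem{r11} Lee, K., Chae, M. and Lin, L. (2021), ``Bayesian high-dimensional semi-parametric inference beyond sub-Gaussian errors'', J. Korean Statist. Soc., 50; arXiv:2008.13174.
\bibitem{r12} Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008), ``Mixtures of $g$-priors for Bayesian variable selection'', J. Amer. Statist. Assoc., 103, 410--423.
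\bibitem{r13} Mukhopadhyay, M. (2015), ``A mixture of $g$-priors for variable selection when the number of regressors grows with the sample size'', arXiv:1504.03796.
\bibitem{r14} Rajkowski, \L. (2019), ``Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model'', Bayesian Analysis, 14; arXiv:1606.03275.
\bibitem{r15} Schwartz, L. (1965), ``On Bayes procedures'', Z. Wahrscheinlichkeitstheorie verw. Gebiete, 4, 10--26.
\bibitem{r16} Wang, M. and Maruyama, Y. (2016), ``Consistency of Bayes factor for nonnested model selection when the model dimension grows'', Bernoulli, 22; arXiv:1503.06155.
\bibitem{r17} Zellner, A. and Siow, A. (1980), ``Posterior odds ratios for selected regression hypotheses'', Bayesian Statistics: Proceedings of the First International Meeting, Valencia, 585--603.
\end{thebibliography}

\end{document}
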